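\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A first-order proof of the bifurcation error estimate\\ for equation-driven neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equation-driven neural networks (EDNNs) locate a bifurcation of a nonlinear parametric system by learning a solution path and then searching along it for a singular Jacobian. The main theorem of Hao and Zheng bounds the squared error of the computed parameter by the final loss and the error of the network. In this paper, we prove that theorem from one first-order expansion of the Jacobian and the triangle inequality. The loss is never differentiated, and the kernel of the Jacobian may have any dimension. The proof also replaces the network error by its square, which is the best possible power. Several examples show why the conventions left implicit in the original statement are needed.
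\end{abstract}

\noindent\textbf{Keywords:} neural networks $\cdot$ bifurcations $\cdot$ transversality $\cdot$ error estimates

\section{Introduction}
The steady states of many physical and biological models solve a nonlinear system that depends on parameters. Their number can change where the Jacobian of the system is singular. A numerical method only finds a point where an approximate Jacobian is nearly singular, so one needs to know how far that point is from the true one.

For classical methods this question is well understood. Moore and Spence \cite{MS} compute turning points from a system enlarged by a null vector, and Brezzi, Rappaz and Raviart \cite{BRR} estimate discretization errors near simple bifurcation points. More recently, neural networks have been combined with continuation to trace bifurcation diagrams \cite{FCRS,SS}. The EDNN of Hao and Zheng \cite{HZ} instead fits a network $\bu_N$ to a solution path $\bu$ and minimizes a loss $f$ over the parameter $\bp$ and a candidate null vector $\bv$. Under a transversality condition, their main result \cite[Theorem~3.2]{HZ} compares the computed pair $(\bp_N^*,\bv_N^*)$ with the exact parameter $\bp^*$:
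\begin{equation}\label{eq:HZ}
\|\bp_N^*-\bp^*\|^2\le C_1 f(\bu_N(\bp_N^*),\bp_N^*,\bv_N^*)+C_2\|\bu_N(\bp_N^*)-\bu(\bp_N^*)\|.
\end{equation}
Their proof, the only one we know, expands the loss to second order, computes all blocks of the Hessian of a Rayleigh quotient, and examines its definiteness through a bordered matrix.

We prove \eqref{eq:HZ} by expanding the residual, that is, the Jacobian applied to $\bv$, to first order. To this order, a change in $\bv$ moves the residual inside the range of the singular Jacobian, while a change in $\bp$ moves it out of that range. The first change therefore cannot cancel the second.

The ingredients are classical. With one parameter, the hypothesis is the transversality condition of Crandall and Rabinowitz \cite{CR}. Working modulo the range amounts to multiplying by left null vectors, as in the perturbation theory of eigenvalues \cite{GLO,Tis}. Absorbing the remainder of a linearization is the standard way to obtain an error bound from an injective derivative \cite[Proposition~1.2(iii) and Theorem~2.1]{CDK}, although here the derivative need not be injective in $\bv$. Our contribution is to show that these ideas replace the entire Hessian analysis. No cited result is used in the proof.

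Section~2 fixes the setting, Section~3 contains the proof, Section~4 tests the exponent and the hypotheses on examples, and Section~5 concludes.

\section{EDNN and the bifurcation problem}
Vector norms are Euclidean, matrix norms are operator norms, and $S$ is the unit sphere of $\R^n$. Let $\bF:\R^n\times\R^d\to\R^n$, let $E\subset\R^d$ be compact, and let $\bu:E\to\R^n$ be a continuous solution path, so that $\bF(\bu(\bp),\bp)=\mathbf 0$. The Jacobian along the path is
\[
J(\bp):=\bF_\bu(\bu(\bp),\bp).
\]
We assume that $\bF_\bu$ is continuous and that, for some constant $\Lambda$,
\begin{equation}\label{eq:lip}
\|\bF_\bu(\bz,\bp)-J(\bp)\|\le\Lambda\|\bz-\bu(\bp)\|\qquad\text{if }\bp\in E\text{ and }\|\bz-\bu(\bp)\|\le1.
\end{equation}
Both properties hold whenever $\bF$ is $C^2$. For a weight $\lambda\ge0$ and $\bv\in S$, the loss of \cite{HZ} is
\begin{equation}\label{eq:loss}
f(\bz,\bp,\bv)=\|\bF_\bu(\bz,\bp)\bv\|^2+\frac\lambda2\|\bF(\bz,\bp)\|^2.
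\end{equation}
The first stage of the EDNN algorithm trains $\bu_N$. The second returns a minimizer $(\bp_N^*,\bv_N^*)$ of $f(\bu_N(\bp),\bp,\bv)$. For our purposes, $\bu_N$ can be any map from $E$ to $\R^n$.

A pair $(\bp^*,\bv^*)\in E\times S$ is an \emph{exact solution} if $f(\bu(\bp^*),\bp^*,\bv^*)=0$, or equivalently $J(\bp^*)\bv^*=\mathbf 0$. We call it \emph{transversal} if $J$ is differentiable at $\bp^*$ and its derivative $J'[\bx]=\sum_k x_k\,\partial_kJ(\bp^*)$ satisfies
\begin{equation}\label{eq:T}
J'[\bx]\bv^*\notin\range J(\bp^*)\qquad\text{for all }\bx\in\R^d\setminus\{\mathbf 0\}.
\end{equation}
This is the hypothesis of \cite[Theorem~3.2]{HZ}, where the total derivative $J'$ is written $d\bF_\bu/d\bp$. For $d>1$, its meaning is fixed by \cite[Eq.~(24)]{HZ}, which requires the system $J(\bp^*)\by+J'[\bx]\bv^*=\mathbf 0$, $\bv^{*T}\by=0$ to have only the zero solution. That requirement implies \eqref{eq:T}, because any $\by$ can be made orthogonal to $\bv^*$ without changing $J(\bp^*)\by$.

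Finally, \eqref{eq:HZ} presupposes that $\bp^*$ is the bifurcation being approximated. The statement in \cite{HZ} speaks of \emph{the} exact solution, which suggests uniqueness. The proof there uses closeness, when it passes from the Hessian at $(\bp^*,\bv^*)$ to the Hessian at an intermediate point. We cover both readings by letting the computed pair range over a set $K\subset E\times S$ of either of the following kinds.
\begin{itemize}
\item[(L)] \emph{Local case.} $K$ is a sufficiently small neighborhood of $(\bp^*,\bv^*)$, whose size depends only on $J$, $\bp^*$ and $\bv^*$. Nothing is assumed about other exact solutions.
\item[(G)] \emph{Global case.} $K$ is compact, and every exact solution in $K$ is transversal and has parameter $\bp^*$. In particular, $K=E\times S$ is allowed if the transversal solution $(\bp^*,\bv^*)$ is the only exact solution up to the sign of $\bv^*$.
\end{itemize}
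Section~4 shows that \eqref{eq:HZ} is false if no such convention is made.

\section{Convergence Analysis}
We first bound the residual from below along the exact path, and then replace the path by the network.

\begin{lemma}\label{lem}
Let $(\bp^*,\bv^*)$ be a transversal exact solution, and let $K$ be as in \textup{(L)} or \textup{(G)}. Then there is $c>0$ such that
\begin{equation}\label{eq:key}
\|J(\bp)\bv\|\ge c\,\|\bp-\bp^*\|\qquad\text{for all }(\bp,\bv)\in K.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:T} and compactness of the unit sphere,
\[
\gamma:=\min_{\|\bx\|=1}\dist\big(J'[\bx]\bv^*,\ \range J(\bp^*)\big)>0.
\]
Put $\bx=\bp-\bp^*$ and write
\[
J(\bp)\bv=J(\bp^*)\bv+J'[\bx]\bv^*+\br,\qquad
\br=\big(J(\bp)-J(\bp^*)-J'[\bx]\big)\bv+J'[\bx](\bv-\bv^*).
\]
Since $J(\bp^*)\bv\in\range J(\bp^*)$, we have $\|J(\bp^*)\bv+J'[\bx]\bv^*\|\ge\gamma\|\bx\|$. The two terms of $\br$ are $o(\|\bx\|)$ and $O(\|\bx\|\,\|\bv-\bv^*\|)$, so $\|\br\|\le\frac\gamma2\|\bx\|$ near $(\bp^*,\bv^*)$. This proves case (L) with $c=\gamma/2$.

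In case (G), each point of $K$ has a neighborhood on which the inequality holds with some $c>0$. At an exact solution this is case (L). At any other point it follows from continuity, since $J(\bp)\bv\ne\mathbf 0$ there. Take a finite subcover and the least of its constants.
\end{proof}

The main theorem now follows from the triangle inequality.

\begin{theorem}\label{thm}
Let $(\bp^*,\bv^*)$ be a transversal exact solution, and let $K$ be as in \textup{(L)} or \textup{(G)}. There are constants $C_1,C_2$ such that, for every network $\bu_N$ and every $(\bp_N^*,\bv_N^*)\in K$,
\begin{equation}\label{eq:main}
\|\bp_N^*-\bp^*\|^2\le C_1f_N+C_2\min\{\delta_N,\delta_N^2\},
\end{equation}
where $f_N=f(\bu_N(\bp_N^*),\bp_N^*,\bv_N^*)$ and $\delta_N=\|\bu_N(\bp_N^*)-\bu(\bp_N^*)\|$. In particular, \eqref{eq:HZ} holds.
\end{theorem}

\begin{proof}
If $\delta_N\le1$, then \eqref{eq:key}, \eqref{eq:lip} and \eqref{eq:loss} give, in this order,
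\begin{equation}\label{eq:chain}
c\,\|\bp_N^*-\bp^*\|\le\|J(\bp_N^*)\bv_N^*\|
\le\|\bF_\bu(\bu_N(\bp_N^*),\bp_N^*)\bv_N^*\|+\Lambda\delta_N
\le\sqrt{f_N}+\Lambda\delta_N.
\end{equation}
If $\delta_N>1$, then $\|\bp_N^*-\bp^*\|^2\le(\diam E)^2\delta_N$. After squaring \eqref{eq:chain}, we obtain \eqref{eq:main} with $C_1=2/c^2$ and $C_2=\max\{2\Lambda^2/c^2,(\diam E)^2\}$.
\end{proof}

This completes the proof of the theorem of Hao and Zheng. It does not use that $(\bp_N^*,\bv_N^*)$ is a minimizer, so the estimate holds at every iterate of an optimizer that lies in $K$. The remaining remarks and examples are not needed for the proof.

\begin{remark}[Comparison with the Hessian argument]\label{rem:hess}
The proof in \cite{HZ} rests on positive definiteness of the Hessian of $h(\bp,\bv)=\|J(\bp)\bv\|^2/\|\bv\|^2$ at $(\bp^*,\bv^*)$. That Hessian is in fact singular, because $h(\bp^*,t\bv^*)=0$ for all $t>0$. Restricting $\bv$ to $S$ removes the degeneracy only if $\ker J(\bp^*)$ is a line, whereas \eqref{eq:T} forces $\dim\ker J(\bp^*)\ge d$. Lemma~\ref{lem} avoids the difficulty because it makes no claim about the error in $\bv$.

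In place of \eqref{eq:lip}, the original proof uses a bound $C_0$ for the derivative of $f$ in its first argument. Under that assumption, Lemma~\ref{lem} yields \eqref{eq:HZ} just as directly:
\[
c^2\|\bp_N^*-\bp^*\|^2\le f(\bu(\bp_N^*),\bp_N^*,\bv_N^*)\le f_N+C_0\delta_N.
\]
\end{remark}

\begin{remark}[Convergence rate]\label{rem:rate}
Suppose also that $(\bp^*,\bv^*)\in K$, that $(\bp_N^*,\bv_N^*)$ minimizes the loss over $K$, and that $\eta:=\sup_E\|\bu_N-\bu\|\le1$. Put $M=\|J(\bp^*)\|+\Lambda$. By \eqref{eq:lip} and the mean value inequality,
\[
f_N\le f(\bu_N(\bp^*),\bp^*,\bv^*)\le\big(\Lambda^2+\tfrac\lambda2M^2\big)\eta^2.
\]
Hence \eqref{eq:chain} gives $\|\bp_N^*-\bp^*\|\le C\eta$, where \eqref{eq:HZ} would give only $C\sqrt\eta$. If the trained networks attain a uniform approximation rate, such as the ReLU rate of \cite{SYZ} used in \cite[Remark~1]{HZ}, then the parameter converges at least at that rate.
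\end{remark}

\section{Examples}
In all examples $\lambda=2$, the path is $\bu\equiv\mathbf 0$, and $\bp^*=\mathbf 0$. The networks are constant functions, and $0<\eps<1/2$.

\subsection{One-dimensional example}
Let $F(z,p)=g(p)z+z^2/2$, so that $J=g$. For $u_N\equiv\eps$, the loss equals $\phi(g(p))$, where
\[
\phi(s)=(s+\eps)^2+\eps^2(s+\eps/2)^2.
\]
This quadratic has its minimum at a point $s_\eps\in[-\eps,-\eps/2]$, and $\phi(s_\eps)=\eps^4/(4+4\eps^2)$. Each choice of $g$ below has $g(0)=0$ and $g'(0)=1$, so \eqref{eq:T} holds.
\begin{itemize}
\item Let $g(p)=p$ on $[-1,1]$. Then $|p_N^*|^2\ge\eps^2/4$, while $f_N\le\eps^4/4$ and $\delta_N=\eps$. Thus neither the power $\delta_N^2$ in \eqref{eq:main} nor the rate in Remark~\ref{rem:rate} can be improved.
\item Let $g(p)=p(1-p)$ on $[-2,2]$, and use the exact network $u_N\equiv0$. Then $p_N^*=1$ is a global minimizer at which the right side of \eqref{eq:HZ} vanishes. Thus $K$ must exclude other bifurcation points.
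\item Let $g(p)=p/(1+p^2)$ on all of $\R$. Its only zero is $0$, but $g(p)=s_\eps$ has a root that tends to $-\infty$ as $\eps\to0$. This root is a global minimizer, and the right side of \eqref{eq:HZ} tends to $0$. Thus the global case needs a bounded parameter set.
\end{itemize}

\subsection{Two-dimensional examples}
\subsubsection{Two unknowns}
Let $\bF(\bz,p)=(pz_1,\ p^3z_2+z_2^2/2)$ and $E=[-1,1]$. Then $J(p)=\operatorname{diag}(p,p^3)$ is singular only at $0$. The exact solution $(0,\be_1)$ is transversal, but $(0,\be_2)$ is not. For $\bu_N\equiv(0,\eps)$, the loss is $v_1^2\psi(p)+v_2^2\phi(p^3)$, where
\[
\psi(p)=p^2+\eps^2(p^3+\eps/2)^2\ge p^2-\eps^3|p|^3+\eps^4/4\ge\eps^4/4>\phi(s_\eps).
\]
The only global minimizers are therefore $(s_\eps^{1/3},\pm\be_2)$. They satisfy $|p_N^*|^2\ge(\eps/2)^{2/3}$, while the right side of \eqref{eq:HZ} is $O(\eps)$. So (L) must localize $\bv$ as well as $\bp$, and transversality at a single null vector is not enough in (G).

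\subsubsection{Two parameters}
Let $E$ be the closed unit disk and
\[
\bF(\bz,\bp)=\begin{pmatrix}p_1&-p_2\\p_2&p_1\end{pmatrix}\bz.
\]
The exact solutions are the pairs $(\mathbf 0,\bv)$, and all are transversal. Theorem~\ref{thm} applies with $K=E\times S$. Here $h(\bp,\bv)=\|\bp\|^2$, so the Hessian in Remark~\ref{rem:hess} stays singular after restriction to $S$.

Now take the scalar equation $F(z,\bp)=(p_1+p_2)z$ on the same disk. Each $\partial_kJ(\mathbf 0)v^*$ lies outside $\range J(\mathbf 0)=\{0\}$, but \eqref{eq:T} fails. With the exact network, every point of $E$ with $p_1+p_2=0$ minimizes the loss, so \eqref{eq:HZ} fails arbitrarily close to $\bp^*$. Thus \eqref{eq:T} cannot be weakened to a condition on each partial derivative separately.

\begin{remark}
In situations like the last one, the estimate survives for the distance to the singular set $\Sigma=\{\det J=0\}$. Suppose that $J$ is $C^1$ near an interior point $\bp^*$ of $E$, that $\bv^*$ spans $\ker J(\bp^*)$, and that $J'[\be_k]\bv^*\notin\range J(\bp^*)$ for one $k$. The adjugate of $J(\bp^*)$ is $\bv^*\bw^T$, where $\bw$ spans the orthogonal complement of the range. Hence $\partial_k\det J(\bp^*)=\bw^TJ'[\be_k]\bv^*\ne0$, and $|\partial_k\det J|\ge m>0$ on a ball around $\bp^*$. For $\bp$ close enough to $\bp^*$ and any $\bv\in S$, the intermediate value theorem on the line $\bp+\R\be_k$ gives
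\[
m\dist(\bp,\Sigma)\le|\det J(\bp)|\le\|J(\bp)\|^{n-1}\|J(\bp)\bv\|,
\]
where the second inequality holds because $|\det J|$ is the product of the singular values. Using this in place of Lemma~\ref{lem} proves \eqref{eq:main} for $\bp_N^*$ near $\bp^*$, with $\dist(\bp_N^*,\Sigma)^2$ on the left.
\end{remark}

\section{Conclusion}
We have derived the EDNN error estimate of Hao and Zheng from a first-order expansion of the residual modulo the range of the singular Jacobian. The argument covers any number of parameters and any kernel dimension, in both the local and the global setting, and it gives the optimal power of the network error.

Like the original theorem, Theorem~\ref{thm} requires the Jacobian along the path to be differentiable in the parameter. This excludes turning points such as that of $z^2-p=0$, where $J(p)=2\sqrt p$. A natural next step is to treat them by expanding in the state and the parameter together, following the extended systems of \cite{MS}.

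\end{document}
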